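# How Much Can Small Source Domains Slow Down Agnostic Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning guarantees often treat $E$ source domains with $N$ examples each as one sample of size $EN$. Zheng (2026) states such guarantees for reproducing kernel Hilbert spaces and leaves other hypothesis spaces open. We show that this way of counting fails in general, even when the target is the average of the sources, and we determine by how much. At accuracy $\varepsilon$, the training set is worth
$$\Theta\Big(\max\big\{N,\ \varepsilon EN,\ EN(\varepsilon/E)^{1/(N+1)}\big\}\Big)$$
i.i.d. examples in the worst case. Every problem with a bounded loss gets this much, and a certain $\ell_1$ ball with the hinge loss gets no more. For fixed $N$ we obtain the exact worst-case rate exponents, both in expectation and at fixed confidence. In particular, one class has expected excess risk $O(m^{-1/2})$ from $m$ i.i.d. examples, whereas every learner has worst-case excess risk $\Omega(E^{-1/3})$ from $E$ domains with three examples each.

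## 1 Introduction

In domain generalization (DG), a learner receives $N$ examples from each of $E$ distributions. The examples are independent but not identically distributed. Zheng (2026) studies structural risk minimization for such data when samples are scarce. The learning bounds stated there depend on the sample sizes through the product $EN$. They assume a reproducing kernel Hilbert space (RKHS). The paper also considers sparsity-promoting regularization, and names the RKHS assumption as a limitation.

Is $EN$ the right count for every hypothesis space? Symmetrization and algorithmic stability need only independence, and fixing the number of examples per domain never increases the variance of an empirical risk. These facts suggest a positive answer. However, they concern particular upper bounds, and do not compare the best possible learners in the two sampling models.

We make that comparison and find that the answer is negative. Our main result (Theorem 4) gives the worst-case effective sample size, up to absolute constants, for all $E$, all $N$ and all sufficiently small $\varepsilon$. We first convert any i.i.d. learner into a learner for $E$ domains. We then construct an $\ell_1$ ball for which no algorithm improves on these conversions. Small domains can cost a factor $1/\varepsilon$ in sample size, and the cost becomes a constant once $N$ is of order $\ln(E/\varepsilon)$. As applications, we derive sharp rate exponents (Theorem 5) and a separation for least squares (Corollary 6).

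## 2 Theoretical Results

### 2.1 Preliminaries

A *problem* consists of a countable example space $\mathcal Z$, a set $\mathcal F$ of permitted outputs, a reference class $\mathcal H\subseteq\mathcal F$ and a loss $\ell:\mathcal F\times\mathcal Z\to[0,1]$. Write $R_P(f)=\mathbb E_{z\sim P}\,\ell(f,z)$.

The training set is $D=(Z_1,\dots,Z_E)$. Its blocks are independent, and $Z_i$ consists of $N$ i.i.d. examples from $P_i$. Learners may be randomized and know which block each example belongs to. With $\bar P=E^{-1}\sum_iP_i$, the excess risk is
$$\mathcal E(f)=R_{\bar P}(f)-\inf_{h\in\mathcal H}R_{\bar P}(h).$$
Here $R_{\bar P}$ is the expected source risk of Zheng (2026). It is also the target risk when the unseen domain is $\bar P$. Define
$$\epsilon(E,N)=\inf_A\ \sup_{P_1,\dots,P_E}\mathbb E\,\mathcal E(A(D)).$$
Let $\epsilon_\delta(E,N)$ be the infimum of all $t$ for which some learner satisfies $\Pr[\mathcal E(A(D))>t]\le\delta$ for all domains. The usual agnostic i.i.d. quantities are $\epsilon(1,m)$ and $\epsilon_\delta(1,m)$. Both are non-increasing in $m$.

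In a *hinge problem*, $\mathcal Z=\mathcal X\times\{\pm1\}$, $\mathcal F=[-1,1]^{\mathcal X}$ and $\ell(f,(x,y))=(1-yf(x))_+/2$. Clipping to $[-1,1]$ never increases this loss, so our lower bounds cover all real-valued predictors. We have
$$R_P(f)=\frac{1-G_P(f)}2,\qquad G_P(f)=\mathbb E_P[yf(x)],$$
and we call $G_P(f)$ the *gain*. The $\ell_1$ ball of a dictionary $\mathcal G\subseteq\mathcal F$ is
$$B_1(\mathcal G)=\Big\{\sum_g\alpha_gg:\ \sum_g|\alpha_g|\le1\Big\}.$$
Its best gain is $\sup_{g\in\mathcal G}|G_P(g)|$. Throughout, $\operatorname{sgn}0=0$.

### 2.2 Effective Sample Size and Bounds

**Definition 1 (Effective Sample Size).** $W(E,N,\varepsilon)$ is the largest $m$ such that every problem with $\epsilon(1,m)\le\varepsilon$ has $\epsilon(E,N)\le2\varepsilon$.

If pooled counting were always valid, $W$ would be of order $EN$. Two elementary conversions give smaller values.

**Theorem 1 (Conversion).** *Let $n=EN$. Put $\pi(m)=0$ for $m\le N$ and $\pi(m)=E(em/n)^{N+1}$ otherwise. For every problem,*
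$$\epsilon(E,N)\le\epsilon(1,m)+\min\{\pi(m),\,2m/n\},$$
$$\epsilon_{2\delta}(E,N)\le\epsilon_\delta(1,m)+2m/n+\sqrt{2\ln(1/\delta)/n}.$$
*If $\pi(m)\le\delta$, then also $\epsilon_{2\delta}(E,N)\le\epsilon_\delta(1,m)$.*

*Proof.* Let $A$ be a learner for $m$ i.i.d. examples.

First, draw $m$ uniform domain indices and give $A$ a fresh example from each chosen domain. With unlimited examples per domain, this is an i.i.d. sample from $\bar P$. The supply runs out with probability at most $E\binom m{N+1}E^{-N-1}\le\pi(m)$, and in that case we output anything. This proves the claims involving $\pi(m)$.

Second, pool the data as $z_1,\dots,z_n$, with empirical distribution $\hat P$. Run $A$ on $m$ draws with replacement and call its output $f$. Given $D$, the guarantee of $A$ applies to $\hat P$. For a fixed $h\in\mathcal H$, write
$$\Delta=[R_{\bar P}(f)-R_{\bar P}(h)]-[R_{\hat P}(f)-R_{\hat P}(h)]$$
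as an average of $n$ terms, one for each $z_j$.

Condition on the drawn indices, the drawn examples and $f$. Each drawn term is at most $2$. The other terms are independent and centered, and each lies in an interval of length $2$. Hence $\mathbb E\Delta\le2m/n$. By Hoeffding's inequality, $\Delta\le2m/n+\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$. Take $h$ arbitrarily close to optimal for $\bar P$. ∎

**Remarks.** (a) The first conversion is the classical birthday argument. The second is the resampling idea used to pass from PAC to transductive learning (Asilis et al., 2024). (b) Our contribution is to show that together they are optimal.

The matching example is built from the secret sharing scheme of Shamir (1979). Each domain carries shares of its own labels and shares of a complete description of all earlier domains.

**Definition 2 (Chained Dictionary).** Fix $E$, $N$ and an integer $K\ge N+2$. There is a single *key* of level $0$. For $i=1,\dots,E$, choose a prime $q_i$ larger than both $2^K$ and the number of keys of level $i-1$. Fix injections, both written $\langle\cdot\rangle$, of those keys and of $\{\pm1\}^K$ into $\mathbb F_{q_i}$.

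A key of level $i$ is a tuple $\kappa_i=(\kappa_{i-1},\theta_i,\phi_i,\psi_i)$. Here $\kappa_{i-1}$ is a key of level $i-1$, $\theta_i\in\{\pm1\}^K$, and $\phi_i,\psi_i$ are polynomials over $\mathbb F_{q_i}$ with
$$\deg\phi_i\le N,\quad\phi_i(0)=\langle\kappa_{i-1}\rangle,\qquad\deg\psi_i\le N+1,\quad\psi_i(0)=\langle\theta_i\rangle.$$

The input space is the union of the *rows* $\{i\}\times[K]\times\mathbb F_{q_i}^2$. The second coordinate of an input is its *position*. The inputs *active* for $\kappa_i$ are
$$x_{j,k}=(j,k,\phi_j(k),\psi_j(k)),\qquad j\le i,\ k\in[K].$$
Set $g_{\kappa_i}(x_{j,k})=\theta_j(k)$, and set $g_{\kappa_i}=0$ elsewhere. The dictionary $\mathcal G_{E,N,K}$ consists of the functions $g_\kappa$ with $\kappa$ of level $E$.

By interpolation, $N+1$ active inputs in row $i$ determine $\kappa_{i-1}$, and $N+2$ determine $\kappa_i$. In contrast, $N$ examples from every row do not help to predict an unseen label.

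**Theorem 2 (Lower Bound for Domains).** *There is a random choice of domains with disjoint supports, labeled without noise by a member of $\mathcal G_{E,N,K}$, such that the output $f$ of every learner satisfies*
$$\mathbb E\,G_{\bar P}(f)\le N/K,\qquad\Pr[G_{\bar P}(f)>N/K+t]\le e^{-Et^2/2}\quad(t>0).$$
*Consequently, let $0<a\le1$ and $K\ge4N/a$. Every hinge problem with $a\mathcal G_{E,N,K}\subseteq\mathcal H$ has $\epsilon(E,N)\ge3a/8$. It has $\epsilon_\delta(E,N)\ge a/4$ whenever $\delta<1-e^{-Ea^2/32}$.*

*Proof.* Choose all $\theta_i$ and all non-constant polynomial coefficients independently and uniformly. This determines a key. Let $P_i$ be uniform on $\{(x_{i,k},\theta_i(k)):k\in[K]\}$.

Condition on the learner's coins and on the sampled positions, which are independent of the key. Let $S_i$ be the set of positions sampled in row $i$, so $|S_i|\le N$. Put
$$V_i=\frac1K\sum_{k\notin S_i}\theta_i(k)f(x_{i,k}).$$
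Then $|V_i|\le1$ and $G_{\bar P}(f)\le N/K+E^{-1}\sum_iV_i$. We show that the $V_i$ are martingale differences for the filtration $\sigma(D,\kappa_i)$.

Consider a polynomial whose coefficients in degrees $1,\dots,d$ are independent and uniform. Its values at up to $d$ distinct nonzero points are jointly uniform, whatever its constant term. Thus $Z_j$ is independent of $\kappa_{j-1}$ for every $j$. Since $\kappa_{j-1}$ determines all earlier keys and blocks, $(Z_j)_{j>i}$ is independent of $\kappa_i$.

Fix $k\notin S_i$. The same fact shows that $(\kappa_{i-1},\phi_i)$, $\theta_i$ and $\psi_i|_{S_i\cup\{k\}}$ are mutually independent. Therefore $\theta_i(k)$ is independent of
$$\big(\kappa_{i-1},\ \phi_i,\ \theta_i|_{S_i},\ \psi_i|_{S_i\cup\{k\}},\ (Z_j)_{j>i}\big).$$
This tuple determines $D$, $\kappa_{i-1}$ and $x_{i,k}$. Hence $\mathbb E[V_i\mid D,\kappa_{i-1}]=0$. The first bound follows, and the second follows from Azuma's inequality.

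Finally, $ag_{\kappa_E}$ has gain $a$, so $\mathcal E(f)\ge(a-G_{\bar P}(f))/2$. Use $N/K\le a/4$ and $t=a/4$. ∎

**Remarks.** (a) The test input supplies an $(N+1)$-st share in its own row. This reveals the earlier rows but not the test label, which is why $\phi_i$ and $\psi_i$ have different degrees. (b) For $E\ge2$, the sources and the target $\bar P$ are pairwise distinct, as Zheng (2026) requires.

It remains to show that the class is easy under *every* i.i.d. distribution, including those with noisy labels and inconsistent shares. From now on, $\mathcal X$ may be a disjoint union of the input spaces of countably many chained dictionaries with a common $N$. Their functions are extended by zero.

**Definition 3 (Voting and Decoding).** Given $m$ examples, the *voter* outputs
$$f_{\rm vote}(x)=\operatorname{sgn}\sum_{t:\,x_t=x}y_t.$$
The *decoder* uses three independent batches of $m$ examples.

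1. For every $N+1$ examples of the first batch that lie in a common row $i$ at distinct positions, interpolate their third coordinates. If the value at zero encodes a key of level $i-1$, record that key. For every $N+2$ such examples, record the unique key of level $i$ for which they are all active, if it exists. Let $\mathcal L$ contain the zero function and $g_{\kappa_0},\dots,g_{\kappa_j}$ for every recorded key $\kappa_j$.
2. Choose $\hat g\in\mathcal L$ with the largest absolute empirical gain on the second batch.
3. Using the third batch, output $f_{\rm dec}=\operatorname{sgn}\big(\sum_ty_t\hat g(x_t)\big)\,\hat g$.

For $d\ge1$, define
$$\Lambda(d)=\frac m{\sqrt{d(d+m)}}\ \ge\ \frac1{\sqrt2}\min\Big\{\frac md,\sqrt{\frac md}\Big\}.\tag{1}$$

**Theorem 3 (Upper Bound for I.I.D. Data).** *Under every distribution $P$, both learners have non-negative expected gain. Fix one of the dictionaries $\mathcal G_{E,N,K}$, and put*
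$$u=\max_{g\in\mathcal G_{E,N,K}}|G_P(g)|,\qquad\mu=E\Big(\frac{um}{8EN}\Big)^{N+1}.$$
*Then*
$$\mathbb E\,G_P(f_{\rm vote})\ge\frac u{128}\min\{1,u\Lambda(EK)\}.\tag{2}$$
*Suppose moreover that*
$$m\ge N\quad\text{and}\quad u^2m\ge2^{16}N\ln(em/N).\tag{3}$$
*Then at least one of (4) and (5) holds:*
$$\mathbb E\,G_P(f_{\rm vote})\ge\frac u{128}\min\{1,u\Lambda(2EN)\};\tag{4}$$
$$\mathbb E\,G_P(f_{\rm dec})\ge\frac u{128}\min\{1,\mu\}\quad\text{and}\quad\Pr\Big[G_P(f_{\rm dec})\ge\frac u8\Big]\ge\frac{\min\{1,\mu\}}8.\tag{5}$$
*The bounds obtained for the voter remain valid if it receives more than $m$ examples.*

*Proof.* Non-negativity follows from Lemma 1(a). For the decoder, apply it conditionally on the first two batches.

Let $c_x=P(x,1)-P(x,-1)$. Choose a key $\kappa_E$ and a sign $b$ with $bG_P(g_{\kappa_E})=u$. The sum of $|c_x|$ over its $EK$ active inputs is at least $u$, so Lemma 1(b) gives (2).

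Assume (3). For row $i$, let $u_i=b\sum_k\theta_i(k)c_{x_{i,k}}$. Let $v_i$ be the sum of $|c_x|$ over the $N+1$ most probable active inputs of the row, and let $w_i$ be the probability of its remaining active inputs. Then
$$\sum_iu_i=u,\qquad u_i\le v_i+w_i.$$
If $\sum_iv_i\ge u/4$, apply Lemma 1(b) to these $E(N+1)\le2EN$ inputs to obtain (4).

Otherwise, let $j$ be the first index with $u_1+\dots+u_j\ge u/4$. Then $|G_P(g_{\kappa_j})|\ge u/4$. Also $\sum_{i\ge j}u_i>3u/4$, so $\sum_{i\ge j}w_i>u/2$. There are two cases.

- Suppose $w_j\ge u/4$. Then $mw_j\ge N+2$ by (3). By Lemma 2, the first batch contains $N+2$ distinct active inputs of row $j$ with probability at least $1/3$.
- Suppose $\sum_{i>j}w_i\ge u/4$. By Lemma 2, the first batch contains $N+1$ distinct active inputs of some row $i>j$ with probability at least $\min\{1,\mu\}/3$.

In either case, $\Pr[g_{\kappa_j}\in\mathcal L]\ge\min\{1,\mu\}/3$.

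At most $L=\binom{m+1}{N+2}\le(em/N)^{3N}$ keys are recorded, so $\ln(4L)\le5N\ln(em/N)$. By Lemma 3 and (3), the expected largest error of the empirical gains in step 2 is at most $u/32$. By Markov's inequality, this error is at most $u/16$ with conditional probability at least $1/2$. Hence
$$\Pr[\,|G_P(\hat g)|\ge u/8\,]\ge\min\{1,\mu\}/6.$$

On this event, Hoeffding's inequality shows that step 3 finds the correct sign with probability at least $1-e^{-mu^2/128}\ge3/4$. The conditional expected gain is then at least $u/16$. Off this event it is non-negative. This proves (5). ∎

**Remarks.** (a) Either a substantial part of the gain lies on a few inputs per row, where voting recovers it, or the active mass is spread out, and then some row supplies enough shares. (b) It would not suffice to share the labels alone, because inactive inputs could carry the opposite labels. The chain also reveals which inputs are active.

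We can now determine the effective sample size.

**Theorem 4 (Main Result).** *There is an absolute constant $C$ such that, for all $E,N\ge1$ and $0<\varepsilon\le2^{-18}$,*
$$\frac{W_0}6\le W(E,N,\varepsilon)\le CW_0,$$
*where*
$$W_0=W_0(E,N,\varepsilon)=\max\Big\{N,\ \varepsilon EN,\ EN\Big(\frac\varepsilon E\Big)^{1/(N+1)}\Big\}.$$
*The upper bound is witnessed by a hinge problem on a finite input space whose reference class is an $\ell_1$ ball.*

*Proof.* The additive term in the first bound of Theorem 1 is at most $\varepsilon$ in each of three cases: $m\le N$, $m\le\varepsilon EN/2$, and $m\le EN(\varepsilon/E)^{1/(N+1)}/e$. Thus $W\ge\max\{1,\lfloor W_0/e\rfloor\}\ge W_0/6$.

For the upper bound, let $a=8\varepsilon$, $K=\lceil4N/a\rceil$ and $\mathcal H=B_1(a\mathcal G_{E,N,K})$. Theorem 2 gives $\epsilon(E,N)\ge3\varepsilon$.

Take $m=\lceil BW_0\rceil$ for a large absolute constant $B\ge2^{18}$. From $3m$ i.i.d. examples, compute $f=(f_{\rm vote}+f_{\rm dec})/2$. Its expected excess risk is $(au-\mathbb EG_P(f))/2$. If $u\le1/4$, this is at most $\varepsilon$.

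If $u>1/4$, then (3) holds because $m/N\ge B$. Furthermore,
$$u\Lambda(2EN)\ge\frac{\min\{1,B\varepsilon\}}{32},\qquad\mu\ge\Big(\frac B{32}\Big)^{N+1}\varepsilon\ge\frac{B\varepsilon}{32}.$$
Theorem 3 gives
$$\mathbb EG_P(f)\ge2^{-15}\min\{1,B\varepsilon\}\ge8\varepsilon,\tag{6}$$
so the expected excess risk is at most zero. Therefore $\epsilon(1,3m)\le\varepsilon$ while $\epsilon(E,N)>2\varepsilon$, and $W<3m$. ∎

**Remarks.** (a) If $E\ge\varepsilon^{-N}$, then $W=\Theta(\varepsilon EN)$, so a full factor $1/\varepsilon$ is lost. (b) As $E\to\infty$ and $\varepsilon\to0$, we have $W=\Theta(EN)$ if and only if $N=\Omega(\ln(E/\varepsilon))$. (c) Inequality (6) does not depend on $K$.

### 2.3 Application

The class in Theorem 4 depends on $E$ and $\varepsilon$. We now construct a single class that works at all sample sizes. Fix $N\ge1$ and $0<r\le1/2$, and define
$$s=\max\Big\{\frac r{1+r},\frac{rN}{N+1+r}\Big\},\qquad s'=\max\Big\{\frac r{1+r},\frac{rN}{N+1}\Big\}.$$
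Implied constants in the next theorem may depend on $N$, $r$, $\delta$ and the problem.

**Theorem 5 (Sharp Exponents).**

*(i) Every problem with $\epsilon(1,m)=O(m^{-r})$ has $\epsilon(E,N)=O(E^{-s})$. Some hinge problem over an $\ell_1$ ball has $\epsilon(1,m)=O(m^{-r})$ and $\epsilon(E,N)=\Omega(E^{-s})$.*

*(ii) Every problem with $\epsilon_\delta(1,m)=O(m^{-r})$, where $0<\delta<1/2$, has $\epsilon_{2\delta}(E,N)=O(E^{-s'})$. Some hinge problem over an $\ell_1$ ball has $\epsilon_\delta(1,m)=O(m^{-r})$ and $\epsilon_\delta(E,N)=\Omega(E^{-s'})$ for every $\delta\in(0,1)$.*

*Proof.* Write $\gamma=s$ in (i) and $\gamma=s'$ in (ii), and let $m_E=E^{\gamma/r}$.

For the general bounds, apply Theorem 1 with $m=\lfloor b\,m_E\rfloor$ and a small constant $b>0$. If $\gamma=r/(1+r)$, then $m/n$ and $n^{-1/2}$ are $O(E^{-\gamma})$. Otherwise $\pi(m)=O(E^{-\gamma})$ in (i), and $\pi(m)\le\delta$ in (ii).

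For the examples, set $a_E=E^{-\gamma}/256$ and $K_E=\lceil4N/a_E\rceil$. On disjoint input spaces, let
$$\mathcal H=B_1\Big(\bigcup_{E\ge1}a_E\,\mathcal G_{E,N,K_E}\Big).$$
Both lower bounds follow from Theorem 2, since $\gamma<1/2$ implies $Ea_E^2\to\infty$. For the i.i.d. bounds, we use the following consequences of the definition of $\gamma$:
$$E^{-\gamma}\le\frac{m_E}E\le1,\qquad\frac{m_E^{N+1}}{E^N}\ge\begin{cases}E^{-\gamma}&\text{in (i)},\\1&\text{in (ii)}.\end{cases}\tag{7}$$

Fix $P$ and $m$, and let $B$ be a large constant depending on $N$ and $r$. Let $G^*$ be the best gain in $\mathcal H$, and suppose that $G^*>Bm^{-r}$. Since $a_E\to0$, one dictionary attains $G^*$. For that dictionary write $a=a_E$, $K=K_E$ and $G^*=au$. Then $1\ge u>B(m_E/m)^r$. Hence $m\ge m_E$, and $r\le1/2$ gives
$$um\ge u^2m\ge B^2m_E.\tag{8}$$

*Case $m\ge EK$.* We have $K\le5N/a$. By (1), (7) and (8),
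$$u\Lambda(EK)\ge B\sqrt{\frac{a\,m_E}{10NE}}\ge\frac{Ba}{\sqrt{10N}}\ge256a.$$
Also $256a\le1$. By (2), the voter has expected gain at least $2G^*$.

*Case $m<EK$.* Here $\ln(em)=O(\ln(eE))=O(m_E)$, so (8) implies (3). Moreover,
$$u\Lambda(2EN)\ge\frac{Bm_E}{2\sqrt2\,EN}\ge256a,\qquad\mu\ge\frac{m_E^{N+1}}{E^N}\ge256a.$$
By (4) or (5), one of the two learners has expected gain at least $2G^*$.

In both cases $(f_{\rm vote}+f_{\rm dec})/2$ has expected gain at least $G^*$. When $G^*\le Bm^{-r}$, its expected gain is still non-negative. Thus $\epsilon(1,3m)\le Bm^{-r}/2$, which proves (i).

For (ii), we show that one of three predictors has gain at least $G^*-O(m^{-r})$ with probability at least $1/8$.

- If $G^*\le Bm^{-r}$, the zero function does.
- If (5) was used above, then $\mu\ge1$ by (7). The decoder has gain at least $u/8\ge G^*$ with probability at least $1/8$.
- Otherwise, run the voter on a Poisson number of examples with mean $m$. This number is at least $m$ with probability at least $1/2$, so the expected gain is at least $G^*$. By Lemma 1(c) and Chebyshev's inequality, the gain is at least $G^*-4/\sqrt m$ with probability at least $3/4$. Aborting when more than $4m$ examples are requested costs at most $1/4$ in probability.

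Compute all three predictors in each of $\lceil8\ln(2/\delta)\rceil$ independent runs, and select the best on $m$ fresh examples. By Hoeffding's inequality, selection loses $O(m^{-1/2})$ with probability at least $1-\delta/2$. The total number of examples is $O(m)$, which proves (ii). ∎

**Remarks.** (a) For the standard i.i.d. rate $r=1/2$, the exponents are:

| $N$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $s$ (expectation) | $1/3$ | $1/3$ | $1/3$ | $4/11$ | $10/23$ |
| $s'$ (fixed confidence) | $1/3$ | $1/3$ | $3/8$ | $2/5$ | $5/11$ |

(b) A class can therefore have agnostic PAC sample complexity $O(\varepsilon^{-2})$ and still need $\Omega(\varepsilon^{-3})$ examples when they come two per domain. (c) No fixed $N$ restores the exponent $r$.

Zheng (2026) gives the hinge loss and the square loss as examples. A separation also holds for the second.

**Corollary 6 (Least Squares).** *Let $\ell(f,(x,y))=(f(x)-y)^2/4$ and $0<\varepsilon\le2^{-36}$. For all $E,N$, there is an $\ell_1$ ball with $\epsilon(E,N)>2\varepsilon$ and with $\epsilon(1,m)\le\varepsilon$ for some*
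$$m=O\big(W_0(E,N,\sqrt\varepsilon)+1/\varepsilon\big).$$

*Proof.* Take $a=6\varepsilon$, $K=\lceil4N/a\rceil$ and $\mathcal H=B_1(a\mathcal G_{E,N,K})$. Now $4R_P(f)=1-2G_P(f)+\mathbb E_Pf^2$. The domains of Theorem 2 give
$$4\epsilon(E,N)\ge1-2N/K-(1-a)^2\ge a(3/2-a)>8\varepsilon.$$

For i.i.d. data, compute $f$ as in Theorem 4 at accuracy $\sqrt\varepsilon$. Let $t$ be its empirical gain on $\lceil1/\varepsilon\rceil$ fresh examples, and output $tf$. Then
$$4R_P(tf)\le1-G_P(f)^2+(t-G_P(f))^2,$$
whereas $4R_P(h)\ge1-2au$ for all $h\in\mathcal H$. The expected excess risk is therefore at most $(2au-\mathbb EG_P(f)^2+\varepsilon)/4$. For $u\le1/4$ this is at most $\varepsilon$. For $u>1/4$ the same holds, because (6) gives $\mathbb EG_P(f)^2\ge64\varepsilon\ge2a$. ∎

### 2.4 Discussion

**The RKHS case.** We use none of the bounds of Zheng (2026), because the concentration bound underlying them, $\Pr[\hat R-R\ge t]\le\exp(-2ENt^2/\beta^2)$, fails as printed. A hypothesis whose loss is a fair coin has error stability $\beta=1/E$. At $t=1/(2\sqrt{EN})$ the claimed bound is $e^{-E^2/2}$, while the probability tends to about $0.16$ as $E\to\infty$.

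The qualitative conclusion is nevertheless correct. For the unit ball of a normalized kernel, symmetrization gives hinge excess risk $O((EN)^{-1/2})$ for arbitrary domains, since the argument of Bartlett and Mendelson (2002) uses only independence. Theorem 5 shows that having the same i.i.d. rate as an RKHS ball does not imply this conclusion.

**Similar domains.** The slow rates do not require very different domains. Replace each $P_i$ by $(1-\tau)P_0+\tau P_i$, where $P_0$ is one fixed input with a uniform label. The new data can be simulated from the old, and all gains are multiplied by $\tau$. The lower bounds of Theorem 5 therefore lose only a factor $\tau$, while all pairwise Jensen–Shannon divergences are at most $\tau\ln2$.

**Previous works.** The closest work is that of Garg et al. (2023), who use the same sampling model. They show that learning the average distribution costs no more than in the i.i.d. case. They also show that sublinear uniformity testing is impossible with one example per source but possible with two, and they observe that Poisson sample sizes remove all differences between the models. Our separation concerns supervised prediction, occurs for every fixed $N$, and is tight. We know of no earlier published separation of this kind for agnostic excess risk.

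The factor $1/\varepsilon$ lost by resampling also appears in the comparison of transductive and PAC learning (Asilis et al., 2024; Dughmi et al., 2024). Theorem 4 shows that it is unavoidable in the present model. Hiding information in encoded pieces across examples is known from computational separations (Decatur et al., 1999; Servedio, 2000). Here the shares are chained so that the argument is information-theoretic and the i.i.d. learner tolerates arbitrary inconsistent examples.

**Limitations.** Our i.i.d. learners output predictors outside the reference ball, as is permitted in agnostic learning. We claim no separation for learners confined to the ball. The dictionaries are worst-case constructions whose inputs have length exponential in $E$. Theorem 5 covers only $r\le1/2$, and we do not claim that Corollary 6 is tight.

## 3 Related Works

**Empirical Methods:** Invariance-based methods make explicit use of domain labels (Arjovsky et al., 2019), although training on pooled data remains a strong baseline (Gulrajani and Lopez-Paz, 2021). Our lower bounds apply to both approaches, and to any augmentation or generation of data from the training set.

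**Theoretical Methods:** The stability analysis of RKHS regularization is due to Bousquet and Elisseeff (2002). Uniform concentration bounds for non-identically distributed data appear in Hanneke and Kpotufe (2022) and Hanneke and Moran (2026). Other lower bounds concern targets drawn at random from a population of domains (Gouk et al., 2022; Dwork et al., 2025), or accuracy on several distributions at once (Hanashiro et al., 2026). In our setting all sources are observed and only their average risk is evaluated.

## 4 Conclusion

We determined, up to absolute constants, the worst-case number of i.i.d. examples that $E$ domains of $N$ examples can replace. The count $EN$ is valid for all bounded losses when $N$ is at least of order $\ln(E/\varepsilon)$. For smaller domains it can be too optimistic by a factor of order $1/\varepsilon$, and never by more. A guarantee that matches the i.i.d. rate at sample size $EN$ must therefore rely on some restriction of the problem, such as the RKHS assumption. The exact effective sample size for the square loss is not determined here.

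## Appendix A

### A.1 Lemmas

We use two classical facts. First, $\Pr[\mathrm{Bin}(m,k/m)\ge k]\ge1/2$ for integers $1\le k\le m$ (Jogdeo and Samuels, 1968). Passing to the limit gives the same bound for a Poisson variable of mean $k$. Second, multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for decreasing events that depend on disjoint sets of counts, the probability of the intersection is at most the product of the probabilities.

**Lemma 1 (Voting).**

*(a) Let $S$ be a sum of $m$ i.i.d. variables in $\{-1,0,1\}$ with mean $c$ and second moment $p$. Then*
$$c\,\mathbb E\operatorname{sgn}S\ge\frac{c^2}{4\big(|c|+\sqrt{1+mp}/m\big)}.$$

*(b) Let $c_x=P(x,1)-P(x,-1)$. If a set $T$ of at most $d$ inputs has $\sum_{x\in T}|c_x|\ge v$, then the voter with at least $m$ examples has expected gain at least $(v/8)\min\{1,v\Lambda(d)\}$.*

*(c) With a Poisson number of examples of mean $m$, the voter's gain has variance at most $4/m$.*

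*Proof.* (a) By symmetry assume $c>0$. Then $\Pr[S=k]\ge\Pr[S=-k]$ for all $k>0$, so $\mathbb E\operatorname{sgn}S\ge\mathbb E\sin(\omega S)$ for every $\omega$. Take
$$\omega=\tfrac12\min\{(1+mp)^{-1/2},(mc)^{-1}\}.$$
One summand has characteristic function $\alpha+\mathrm i\,c\sin\omega$, where $\alpha=1-p(1-\cos\omega)$. We have $\alpha\le1$ and $\alpha^m\ge1-mp\omega^2/2\ge7/8$. Since $\omega\le1/2$, the angle $\vartheta=m\arctan(c\sin\omega/\alpha)$ lies in $[0.85\,mc\omega,\ 4/7]$. Hence
$$\mathbb E\sin(\omega S)\ge\tfrac78\sin\vartheta\ge\tfrac12mc\omega=\tfrac14\min\Big\{\frac{mc}{\sqrt{1+mp}},1\Big\},$$
which implies the claim.

(b) Let $p_x$ be the probability of $x$, and let $S_x$ be the sum of its observed labels. The gain is $\sum_xc_x\operatorname{sgn}S_x$, and each term has non-negative mean. The Cauchy–Schwarz inequality gives $\sum_{x\in T}\sqrt{1+mp_x}\le\sqrt{d(d+m)}$. By (a) and a second application of Cauchy–Schwarz, the expected gain is at least
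$$\frac{v^2}{4(v+1/\Lambda(d))}\ge\frac v8\min\{1,v\Lambda(d)\}.$$
This bound is non-decreasing in $m$.

(c) The $S_x$ are now independent, with mean $mc_x$ and variance $mp_x$. By Chebyshev's inequality,
$$\operatorname{Var}(c_x\operatorname{sgn}S_x)\le4c_x^2\Pr[c_xS_x\le0]\le4p_x/m.$$
Sum over $x$. ∎

**Lemma 2 (Collecting Shares).** *Let $A_1,A_2,\dots$ be at most $J$ disjoint finite sets of inputs. Let $w_i$ be the probability of $A_i$ after its $N+1$ most probable elements are removed, and let $w=\sum_iw_i$. Suppose $k\in\{N+1,N+2\}$ and $m\ge k$. Then $m$ i.i.d. examples contain $k$ distinct elements of some $A_i$ with probability at least*
$$\tfrac13\min\Big\{1,\ J\Big(\frac{mw}{Jk}\Big)^k\Big\}.$$

*Proof.* Until $k$ elements of $A_i$ have appeared, each draw supplies a new one with conditional probability at least $w_i$. The success probability $p_i$ for $A_i$ therefore satisfies
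$$p_i\ge\Pr[\mathrm{Bin}(m,w_i)\ge k]\ge\tfrac12\min\{1,mw_i/k\}^k.$$
For $mw_i\ge k$ the last inequality follows from the first classical fact. For $mw_i<k$, retain each success of $\mathrm{Bin}(m,k/m)$ independently with probability $mw_i/k$.

By convexity, $\sum_ip_i\ge t/2$, where $t=\min\{1,J(mw/(Jk))^k\}$. By negative association, all the sets fail with probability at most $\prod_i(1-p_i)\le e^{-t/2}\le1-t/3$. ∎

**Lemma 3 (Validation of Chains).** *Let $\mathcal L$ be the list in Definition 3 formed from at most $L$ fixed keys, where $L\ge1$. Let $\hat G$ be the empirical gain on $m$ fresh i.i.d. examples. Then*
$$\mathbb E\max_{g\in\mathcal L}|\hat G(g)-G_P(g)|\le2\sqrt{2\ln(4L)/m}.$$

*Proof.* By symmetrization, the left side is at most $(2/m)\,\mathbb E\max_{g\in\mathcal L}|\sum_t\sigma_ty_tg(x_t)|$, where the $\sigma_t$ are independent uniform signs.

Fix the examples and one key, and sort the examples by row. The sums belonging to this key and its predecessors are among the partial sums $T_k$ of one Rademacher series with coefficients in $[-1,1]$. Lévy's inequality states that $\Pr[\max_k|T_k|>t]\le2\Pr[|T_m|>t]$. Integrating it gives, for $\zeta>0$,
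$$\mathbb Ee^{\zeta\max_k|T_k|}\le2\,\mathbb Ee^{\zeta|T_m|}\le4e^{m\zeta^2/2}.$$
By Jensen's inequality, the expected maximum over all keys is at most $\ln(4L)/\zeta+m\zeta/2$. Take $\zeta=\sqrt{2\ln(4L)/m}$. ∎
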